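# The Price of Random Participation in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, the unit that is sampled is a client, while the unit that must be protected is often a single sample. Previous work asks how much privacy a given algorithm gains by hiding its participants. We determine how much any algorithm can gain. Suppose a trusted server contacts a fraction $p$ of the clients per iteration, secretly and adaptively, and sees their raw gradients. We characterize, up to universal constants, the minimax error of gradient aggregation under sample-level differential privacy. As the local datasets grow, the privacy error passes from the centralized rate, through a logarithmic plateau, to $1/p$ times the centralized rate. In the last regime, under Kullback–Leibler privacy, secrecy does not even improve the leading constant. We also determine the number of client contacts needed for high-dimensional non-convex learning with gradients taken at published models. For large local datasets, every such algorithm that reaches the centralized accuracy needs as many contacts as full participation, up to a constant factor.

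## 1 Introduction

In federated learning (FL), a parameter server (PS) trains a model with gradients from clients that keep their own data. To save communication, only a fraction $p$ of the clients takes part in each iteration. When a client is an institution, differential privacy (DP) is typically required for each of its $d$ samples.

In centralized training, secret subsampling allows the noise to shrink together with the batch [1, 5]. Hasırcıoğlu and Gündüz [14] asked whether secret participation gives the same benefit in FL. They studied Gaussian gradient aggregation with client sampling and local sampling. They argued that it is close to centralized training for small local datasets, whereas for large ones the output can reveal who took part.

This leaves open whether the loss comes from their algorithm or from partial participation itself. A trusted PS could choose clients according to the gradients it has seen, disguise their updates by nonlinear processing, or use data-dependent and temporally correlated noise. We show that, in the worst case, all these options together gain only a constant factor.

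### 1.1 Related Work and Motivation

Amplification is well studied when sampling and privacy concern the same unit [1, 5, 6]. For nested units, Bun et al. [7] exhibit mechanisms that gain almost nothing from cluster sampling, and Schuchardt et al. [19] bound the privacy of Gaussian training under two-level sampling. Like [14], these works fix a sampler and study its privacy. They do not exclude a different algorithm that is both accurate and well amplified.

Excluding all algorithms usually requires fingerprinting [8, 11, 20]. The closest lower bounds are those of Menart and Nikolov [16], who treat private algorithms that read few samples. There, one access reveals one protected unit. Federated lower bounds such as [4, 15] require each client's messages to be private, so they do not constrain a trusted PS. For smooth convex losses with a fresh sample at each participation, Reshef and Levy [18] attain the optimal rate in terms of the number of samples used. To our knowledge, no previous lower bound captures the interaction between secret client sampling and local dataset size.

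### 1.2 Our Contributions

- We find the minimax error of sample-level private aggregation under a participation budget (Theorem 4.1). A suitably calibrated instance of the algorithm in [14] is optimal among all protocols.
- For large local datasets, we find the exact leading constant under Kullback–Leibler (KL) privacy. It is attained even when the participants are disclosed (Theorem 4.2).
- We prove matching bounds on the number of client contacts needed to find a stationary point (Theorem 4.3). The lower bound does not assume that the algorithm estimates gradients.

The main tool is a fingerprinting inequality with two levels (Lemma A.3). Secrecy can help only while the output is weakly correlated with each participant. The inequality charges any stronger correlation to the privacy budgets of that participant's samples.

## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants that may change between occurrences.

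Two datasets are *neighbors* if one results from the other by replacing a sample with a null sample, whose loss and gradients are zero.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. It is $\rho$-KL-private if $\mathrm{KL}(\mathcal M(D)\|\mathcal M(D'))\le\rho$ for all neighbors.

KL privacy is implied by $\rho$-zero-concentrated DP, so our lower bounds cover that notion too. For datasets that are $k$ neighboring steps apart, $(\varepsilon,\delta)$-DP gives the parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$. This is called group privacy.

**Theorem 2.2** ([17]). *Bounds on the Rényi divergence $D_\lambda$, $\lambda>1$, between neighbors add under adaptive composition. A total bound $b$ implies $(b+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP.*

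We also use Gaussian integration by parts. If $Z$ is a standard Gaussian vector and $f$ is bounded, measurable and uniformly Lipschitz along a fixed direction $e$, then
$$\mathbb E[f(Z)\langle Z,e\rangle]=\mathbb E[\partial_ef(Z)].\tag{1}$$
No regularity is needed in other directions.

## 3 Problem Setting

There are $N$ clients with $d$ samples each. We write $n=Nd$, and $m\ge3$ is the model dimension.

**Aggregation.** Each sample $s$ has gradients $g_1(s),\dots,g_T(s)$ in the unit ball of $\mathbb R^m$. Let $\bar g_t$ be the average of $g_t$ over all $n$ samples. In iteration $t$, the PS contacts some clients. Each returns $g_1(s),\dots,g_t(s)$ for all its samples. The PS then publishes an estimate $\hat g_t$.

A protocol has *participation rate* $p$ if, on every dataset, its expected total number of contacts is at most $KT$, where $K=pN$. The minimax error over private protocols with this rate is
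$$\mathcal E^*=\inf_{\text{protocol}}\ \sup_D\ \frac1T\sum_{t=1}^T\mathbb E\|\hat g_t-\bar g_t\|^2 .$$

**Learning.** Each sample is a differentiable loss $\ell(\cdot,s)$ on $\mathbb R^m$ with $\|\nabla\ell\|\le1$. A dataset is *regular* if its average loss $\hat\ell$ has a $1$-Lipschitz gradient and $\hat\ell(0)-\inf\hat\ell\le1$.

In iteration $l=1,\dots,R$, the PS publishes a model $w_l$ and contacts some clients. Each returns the values and gradients of all its losses at $w_1,\dots,w_l$. An algorithm is *$\alpha$-accurate* if $\|\nabla\hat\ell(w_R)\|\le\alpha$ with probability at least $3/4$ on every regular dataset. It *uses $M$ contacts* if its expected number of contacts is at most $M$ on every dataset.

### 3.1 Threat Model

As in [14], the PS is trusted and contacts are secret. The published sequence must be private on all datasets, and nothing else is observed. The PS has unlimited memory and computation. Each contact may depend on all earlier replies, including those of the current iteration.

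Whenever we use $(\varepsilon,\delta)$-DP, we assume
$$0<\varepsilon\le1,\qquad \delta\le\min\{n^{-3},e^{-8}\},\qquad d\ge\frac{\log(1/\delta)}{\varepsilon},\tag{2}$$
and we put $\rho=\varepsilon^2/\log(1/\delta)$.

## 4 Main Results

### 4.1 Algorithm Description

Our upper bounds use the algorithm of [14] with local sampling rate $q=1$.

> **Algorithm 1.** In iteration $t$:
> 1. Each client independently joins the set $P_t$ with probability $p$.
> 2. Each $i\in P_t$ sends the sum $G_{it}$ of its gradients.
> 3. The PS publishes $\hat g_t=\frac1{Kd}\big(\sum_{i\in P_t}G_{it}+\mathcal N(0,\sigma^2\mathbf I)\big)$.
>
> For learning, start at $w_1=0$, set $w_{t+1}=w_t-\hat g_t$, and finally publish a uniformly random one of $w_1,\dots,w_T$.

Given the past, $\hat g_t$ is unbiased and
$$\mathbb E\|\hat g_t-\bar g_t\|^2\le\frac1K+\frac{m\sigma^2}{K^2d^2}.\tag{3}$$

### 4.2 Optimal Privacy–Participation Trade-offs

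Define
$$x=\frac{d^2\rho}{p^2T},\qquad \Lambda=\log(1+x)+px .$$

**Theorem 4.1.** *Let $p\le1/2$. Under $(\varepsilon,\delta)$-DP with (2) and $pT\ge\log(1/\delta)$,*
$$\mathcal E^*\asymp\min\left\{1,\ \frac1K+\frac{m}{K^2\,[\log(1+x)+px]}\right\}.$$
*Under $\rho$-KL privacy, the same formula holds for all $d$, $T$ and $\rho$. It is attained by Algorithm 1 or by always publishing zero.*

When the term $px$ dominates, the constant can be identified.

**Theorem 4.2.** *Consider $\rho$-KL privacy with $p\in(0,1]$, and put $\mathcal E_W=mT/(2pn^2\rho)$. Along any sequence of parameters with*
$$m\to\infty,\qquad \frac{px}{\log(2/p)}\to\infty,\qquad \mathcal E_W\to0,\qquad K\mathcal E_W\to\infty,$$
*we have $\mathcal E^*=(1+o(1))\,\mathcal E_W$. Algorithm 1 attains this even if every $P_t$ is published.*

The last two conditions say that estimation is possible and that the privacy error dominates the sampling error.

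**Theorem 4.3.** *There is a universal constant $C$ with the following property. Assume (2), $\alpha\le1/C$ and $N\ge C\alpha^{-2}\log(1/\alpha)$. Put*
$$r=\frac{n^2\rho\,\alpha^4}{m},\qquad M_0=\frac1{\alpha^4}+\min\left\{\frac{N}{\alpha^2r},\ \frac{\sqrt m}{\alpha^3\sqrt{\log(1+r)}}\right\}.$$

*(a) Suppose an $(\varepsilon,\delta)$-DP, $\alpha$-accurate algorithm uses $R$ iterations and $M$ contacts, and $m\ge C\alpha^{-2}\log(R/\alpha)$. Then $r\gtrsim1$ and $M\gtrsim M_0$.*

*(b) If $C\le r\le1/(\alpha^2\log(1/\delta))$, then Algorithm 1, suitably calibrated, is $(\varepsilon,\delta)$-DP and $\alpha$-accurate with $O(\alpha^{-2})$ iterations and $O(M_0)$ contacts.*

The proofs are in Appendix A.

## 5 Discussion

### 5.1 Baselines

With full participation, the Gaussian mechanism has error of order
$$\mathcal E_C=\frac{mT}{n^2\rho}.$$
For large $T$, this is also the privacy error of the *centralized shuffling* baseline of [14], which redistributes all samples before every iteration. Their *weak client sampling* baseline discloses the participants and has privacy error of order $\mathcal E_C/p$.

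### 5.2 Comparison to Baselines

The privacy term of Theorem 4.1 is of order $\mathcal E_C\cdot\min\{1/p,\ x/\log(1+x)\}$. With $d_0=p\sqrt{T/\rho}$, there are three regimes.

| Local dataset size | Optimal privacy error | Value of secret participation |
|---|---|---|
| $d\lesssim d_0$ | $\mathcal E_C$ | Matches centralized training |
| $d_0\lesssim d\lesssim d_0\sqrt{\log(1/p)/p}$ | $\dfrac{m}{K^2\log(1+d^2/d_0^2)}$ | Partial; more local data barely helps |
| $d\gtrsim d_0\sqrt{\log(1/p)/p}$ | $\mathcal E_C/p$ | At most a constant factor |

For $\varepsilon\le1$ and $pT\ge\log(1/\delta)$, the third regime requires $d\gtrsim\log(1/\delta)/\varepsilon$. It therefore arises only because clients hold many samples. It does not require strong heterogeneity. In the proof of Theorem 4.2, the client-specific share of the variance is arbitrarily small.

For learning, the best attainable accuracy corresponds to $r\asymp1$. If also $N\le\sqrt m/\alpha$, which means $d\gtrsim1/(\alpha\sqrt\rho)$, then $M_0\asymp N/\alpha^2$. This is the cost of contacting every client in every iteration of gradient descent. Without privacy, $O(\alpha^{-4})$ contacts suffice, however large $N$ is.

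### 5.3 Comparison to Prior Work

Centralized lower bounds [8, 20] cannot exceed the order of $\mathcal E_C$. A bound for limited access as in [16], with one contact counted as $d$ accesses, gives $m/(Kd)^2$ up to logarithms. In the third regime, Theorem 4.1 exceeds these quantities by factors of $1/p$ and $pT/\rho$, respectively.

We do not use the privacy formula in Theorem 4.1 of [14]. It takes a client's gradients to be collinear, which is not always the worst case. Indeed, its value of $\delta$ is at most $pq$ times the total variation distance between $\mathrm{Bin}(d,q)$ and $\mathrm{Bin}(d,q)+1$. This tends to zero as $d\to\infty$ for fixed $0<q<1$. Yet a client whose other gradients vanish has a positive $\delta$ independent of $d$. Lemma A.1 supplies the guarantee we need.

### 5.4 Scope

The lower bounds cover every choice of local sampling, momentum, stale gradients and correlated noise, since the PS can simulate them. They also apply when the PS is not trusted.

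They concern access through gradients. A PS that downloads the raw data can train centrally, and local steps at unpublished models are outside Theorem 4.3. That theorem assumes smoothness of the average loss only. If every sample's loss is $O(1)$-smooth, variance reduction achieves better accuracy [3], and we do not determine the contact complexity of that class.

## 6 Conclusion

We determined how far secret participation can reduce the cost of sample-level privacy. The centralized privacy error is attainable, up to constants, exactly when $d\lesssim p\sqrt{T/\rho}$. Beyond a logarithmic plateau, every protocol pays the factor $1/p$ that it would pay with public participants. The same obstruction determines the number of client contacts needed for non-convex learning.

## References

1. M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
2. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
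3. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.
4. A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.
5. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
6. B. Balle, P. Kairouz, B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS, 2020.
7. M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, J. Sarathy. Controlling privacy loss in sampling schemes: an analysis of stratified and cluster sampling. arXiv:2007.12674.
8. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
9. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
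10. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
11. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
12. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
13. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
14. B. Hasırcıoğlu, D. Gündüz. Privacy amplification via random participation in federated learning. arXiv:2205.01556.
15. A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779.
16. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
17. I. Mironov. Rényi differential privacy. CSF, 2017.
18. R. Reshef, K. Levy. Privacy-preserving federated convex optimization: balancing partial-participation and efficiency via noise cancellation. arXiv:2506.02563.
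19. J. Schuchardt et al. Privacy amplification by structured subsampling for deep differentially private time series forecasting. arXiv:2502.02410.
20. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

## Appendix A: Proofs

### A.1 Privacy of Algorithm 1

**Lemma A.1.** *Let $p\le1/2$ and $\mu=d/\sigma$. For a small universal $c$, Algorithm 1 is $(\varepsilon,\delta)$-DP when $\mu^2=c\log(1+x)$. If $pT\ge\log(1/\delta)$, it is also $(\varepsilon,\delta)$-DP when $\mu^2=cpx$. Both choices give $\rho$-KL privacy without conditions on $d$ or $T$. The gradients may depend on earlier outputs.*

*Proof.* Fix an iteration and the earlier outputs. Since $\int P^\lambda Q^{1-\lambda}$ is jointly convex, we may also fix the participation of all clients except the one whose data differ. Let $\mathcal N_u$ be the density of $\mathcal N(u,\mathbf I)$. After shifting and scaling, the two output densities are
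$$P=(1-p)\mathcal N_0+p\mathcal N_u,\qquad Q=(1-p)\mathcal N_0+p\mathcal N_v,$$
where $\|u\|,\|v\|\le\mu$ and $\|u-v\|\le1/\sigma$.

Put $\Delta=\log(\mathcal N_u/\mathcal N_v)$ and $\pi=p\mathcal N_v/Q\in[0,1]$. Then $P/Q=1+X$, where $X=\pi(e^\Delta-1)$ has mean zero under $Q$. For $\lambda\ge2$, Taylor's theorem gives
$$(1+X)^\lambda\le1+\lambda X+\tfrac{\lambda(\lambda-1)}2\pi^2\Delta^2e^{\lambda|\Delta|}.$$
Hence $D_\lambda(P\|Q)\le\frac\lambda2\int\pi^2Q\,\Delta^2e^{\lambda|\Delta|}$. We bound this in two ways, with $Z$ a standard normal scalar.

First, $\pi^2Q\le p\mathcal N_v$. Under $\mathcal N_v$, we have $|\Delta|\le(|Z|+1)/\sigma$ when $\sigma\ge1$. Thus
$$D_\lambda\le C\lambda p/\sigma^2\qquad\text{if }\lambda\le\sigma.\tag{4}$$

Second, $\pi^2Q\le2p^2\mathcal N_v^2/\mathcal N_0\le2p^2e^{\mu^2}\mathcal N_{2v}$. Under $\mathcal N_{2v}$, we have $|\Delta|\le(|Z|+2\mu)/\sigma$. If $\lambda\le3d$, then $\lambda/\sigma\le3\mu$, so
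$$D_\lambda\le C\lambda p^2e^{C\mu^2}/\sigma^2\qquad\text{if }\lambda\le3d.\tag{5}$$

Take $\lambda=1+2\log(1/\delta)/\varepsilon\le3\log(1/\delta)/\varepsilon\le3d$. By Theorem 2.2, it suffices to have $TD_\lambda\le\lambda\rho/6$.

By (5), this holds if $\mu^2e^{C\mu^2}\le x/(6C)$. The choice $\mu^2=c\log(1+x)$ satisfies this condition because $\log(1+x)\le x/\sqrt{1+x}$. The choice $\mu^2=cpx$ means $\sigma^2=pT/(c\rho)$. Then $pT\ge\log(1/\delta)$ gives $\sigma\ge\lambda$, and (4) suffices.

For KL privacy, use $\mathrm{KL}\le D_2$ and (5) for the first choice. For the second, convexity gives $\mathrm{KL}(P\|Q)\le p/(2\sigma^2)$. ∎

### A.2 Fingerprinting with Two Levels

We build on the correlation method of [9, 11] and the integration by parts behind the van Trees inequality [13]. Replicating samples to obtain the factor $\log(1/\delta)$ is due to [20].

Let $k=1$ under KL privacy and $k=\lfloor\log(1/\delta)/(8\varepsilon)\rfloor$ under $(\varepsilon,\delta)$-DP. Split each local dataset into $d'=\lceil d/k\rceil$ groups of at most $k$ samples.

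Fix $a,b,\nu>0$ with $a^2+b^2=1$. For clients $i$, groups $j$ and $t\le T$, draw independent vectors $\theta_t\sim\mathcal N(0,\nu^2\mathbf I)$ and $\xi_{it},\zeta_{ijt}\sim\mathcal N(0,\mathbf I)$ in $\mathbb R^m$. Put
$$X_{ijt}=\theta_t+a\xi_{it}+b\zeta_{ijt},\qquad g_{ijt}=X_{ijt}/\|X_{ijt}\|.$$
Each sample in group $(i,j)$ will be a function of $(g_{ijt})_{t\le T}$, of $\theta$, and of an independent auxiliary variable $V$. The last two arguments are needed only in Section A.5. The published sequence $Y$ is a function of the dataset and the algorithm's random seed.

For $Z\sim\mathcal N(0,\mathbf I)$ and $g=(\vartheta+Z)/\|\vartheta+Z\|$, define $F(\vartheta)=\mathbb Eg$. Then $F$ is smooth, $F(0)=0$, $\mathbb E[g_{ijt}\mid\theta]=F(\theta_t)$, and
$$DF(\vartheta)=\mathbb E\frac{\mathbf I-gg^\top}{\|\vartheta+Z\|}.$$
Let $h=\operatorname{tr}DF$ and $\gamma=\mathbb E\|Z\|\in[\sqrt{m-1},\sqrt m]$. Integration by parts gives $h(\vartheta)=\mathbb E\langle Z,g\rangle\le\gamma$, with equality at $\vartheta=0$. Together with the formula for $DF$ and scaling, this yields
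$$0\le h\le\gamma,\qquad \mathbb Eh(\theta_t)=\frac\gamma{\sqrt{1+\nu^2}},\qquad 0\preceq DF\preceq\frac{h}{m-1}\mathbf I\preceq\frac{3}{2\sqrt m}\mathbf I.\tag{6}$$

The first lemma bounds the correlation of the output with the samples.

**Lemma A.2.** *Write $\zeta_{ij}=(\zeta_{ijt})_{t\le T}\in\mathbb R^{mT}$. For every client $i$ and every bounded $G=G(Y,\theta,\xi,V)\in\mathbb R^{mT}$,*
$$\sum_j\mathbb E\langle G,\zeta_{ij}\rangle\le\sqrt{TJ\,\mathbb E\|G\|^2},$$
*where $J=2p^2x$ under KL privacy and $J=2^{11}p^2x+16m/N^2$ under $(\varepsilon,\delta)$-DP.*

*Proof.* Fix $j$, write $\zeta=\zeta_{ij}$, and condition on all variables except $\zeta$ and the seed.

Under KL privacy, comparison with the dataset in which this sample is null bounds the mutual information between $\zeta$ and $Y$ by $\rho$. A distribution with mean $u$ has KL divergence at least $\|u\|^2/2$ from the standard Gaussian. Thus $\mathbb E\|\mathbb E[\zeta\mid Y]\|^2\le2\rho$. Cauchy–Schwarz and summation over $j$ give the claim with $J=2d^2\rho/T$.

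Under $(\varepsilon,\delta)$-DP, let $W=\langle G/\|G\|,\zeta\rangle$, with $W=0$ if $G=0$. Rerun the algorithm with $\zeta$ replaced by an independent copy. The new output is independent of $\zeta$, and the two datasets are at most $2k$ steps apart. The group privacy parameters are $\varepsilon'=2k\varepsilon\le\frac14\log(1/\delta)$ and $\delta'\le2k\delta^{3/4}\le1$. Combining group privacy with the Gaussian tail bound, and using $W^2\le\|\zeta\|^2$, we obtain
$$\Pr[W_+^2>u]\le\min\{1,e^{\varepsilon'-u/2}\}+\min\{\delta',e^{(2mT-u)/4}\}.$$
Integrating over $u\ge0$ gives
$$\mathbb EW_+^2\le2\varepsilon'+6+2\delta'mT\le2\log(1/\delta)+4k\delta^{3/4}mT.$$
By Cauchy–Schwarz, the claim holds with $J$ equal to $d'^2/T$ times the right side. Finally, use $d'\le2d/k$, $k\ge\log(1/\delta)/(16\varepsilon)$ and $\delta^{3/4}\le n^{-2}$. ∎

The next lemma passes from samples to clients.

**Lemma A.3.** *Let $U_1,\dots,U_T$ be functions of $(Y,\theta,V)$ with values in the unit ball of $\mathbb R^m$. Let $I_{it}\in\{0,1\}$ be functions of all the variables and the seed, with $\sum_{i,t}\mathbb EI_{it}\le KT$ and $K=pN\le N$. Assume:*

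> (L) *Whenever $I_{it}=0$, changing $\xi_{it}$ alone changes none of $U_t,I_{1t},\dots,I_{Nt}$.*

*Then $S=\frac1T\sum_{i,t}\mathbb E\langle U_t,\xi_{it}\rangle$ satisfies, for every $\beta\ge0$,*
$$S\le\sqrt{mK},\qquad S\le\frac abN\sqrt J,\qquad S\le K(\beta+2)+\frac abN\sqrt{J\big(p+e^{-\beta^2/2}\big)}.\tag{7}$$

*Proof.* Put $W_{it}=\langle U_t,\xi_{it}\rangle$. By (L), $I_{it}$ does not depend on $\xi_{it}$. Moreover, conditionally on everything except $\xi_{it}$,
$$W_{it}\sim\mathcal N(0,\|U_t\|^2)\quad\text{on }\{I_{it}=0\}.\tag{8}$$

*First bound.* By (8), $\sum_i\mathbb EW_{it}\le\mathbb E\|\sum_iI_{it}\xi_{it}\|$. For $i\ne i'$, write
$$I_{it}I_{i't}=I_{it}-I_{it}(1-I_{i't}).$$
The first term does not depend on $\xi_{it}$, and the second does not depend on $\xi_{i't}$. Hence $\mathbb E[I_{it}I_{i't}\langle\xi_{it},\xi_{i't}\rangle]=0$, and $\mathbb E\|\sum_iI_{it}\xi_{it}\|^2=m\sum_i\mathbb EI_{it}$. Jensen's inequality gives $S\le\sqrt{mK}$.

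*An identity between the two levels.* Add a vector $e$ to $\xi_{it}$ and subtract $(a/b)e$ from $\zeta_{ijt}$ for every $j$. This leaves the dataset unchanged, and hence also $Y$ and $U_t$. Let $\psi$ be bounded and Lipschitz. For each coordinate vector $e$, apply (1) along this translation to $\langle U_t,e\rangle\psi(W_{it})$. Summing over $e$ gives
$$\mathbb E\big[W_{it}\psi(W_{it})-\|U_t\|^2\psi'(W_{it})\big]=\frac ab\sum_j\mathbb E\langle\psi(W_{it})U_t,\zeta_{ijt}\rangle.$$
Denote the expression in square brackets by $A_{it}$. Lemma A.2, applied to $G=(\psi(W_{it})U_t)_{t\le T}$, now gives
$$\sum_t\mathbb EA_{it}\le\frac ab\Big(TJ\sum_t\mathbb E\psi(W_{it})^2\Big)^{1/2}.\tag{9}$$

*Second bound.* Take $\psi=1$ in (9) and sum over $i$.

*Third bound.* Take $\psi(w)=\min\{1,(w-\beta)_+\}$. Checking its three pieces shows that $W_{it}\le\beta+2+A_{it}$. By (8) and (1), both $(1-I_{it})W_{it}$ and $(1-I_{it})A_{it}$ have mean zero. Therefore
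$$\mathbb EW_{it}=\mathbb E[I_{it}W_{it}]\le(\beta+2)\,\mathbb EI_{it}+\mathbb EA_{it}.$$
Also, (8) gives $\mathbb E\psi(W_{it})^2\le\mathbb EI_{it}+e^{-\beta^2/2}$. Insert this in (9), sum over $i$ using Cauchy–Schwarz, and divide by $T$. ∎

For $a=b$, the lemma implies
$$S\lesssim\sqrt m+K\sqrt x\qquad\text{and}\qquad S\lesssim\sqrt m+K\sqrt\Lambda.\tag{10}$$
The first estimate follows from the second bound in (7), and it implies the other when $x\le1$. When $x>1$, use the third bound with $\beta^2=2\log x$.

Finally, we pass from clients to the population. The *$t$-th translation* adds $e$ to $\theta_t$ and subtracts $e/a$ from every $\xi_{it}$. It fixes all the vectors $X_{ijt}$. Suppose that $U_t$ is uniformly Lipschitz in $e$, and write $\operatorname{div}U_t$ for its divergence in $e$. By (1),
$$\mathbb E\operatorname{div}U_t=\mathbb E\Big\langle U_t,\ \frac{\theta_t}{\nu^2}-\frac1a\sum_i\xi_{it}\Big\rangle .$$
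Since $\mathbb E\|\theta_t\|\le\nu\sqrt m$, we obtain
$$-\frac1T\sum_t\mathbb E\operatorname{div}U_t\le\frac Sa+\frac{\sqrt m}\nu.\tag{11}$$

### A.3 Proof of Theorem 4.1

The upper bound follows from (3) and the better of the two choices in Lemma A.1.

For the lower bound, take a private protocol with worst-case error $\mathcal E$. Give the samples in group $(i,j)$ the gradients $g_{ijt}$. Let $I_{it}$ indicate that client $i$ is contacted in iteration $t$. For $\eta>0$, put
$$E_t=\hat g_t-F(\theta_t),\qquad L_t=\sqrt{\|E_t\|^2+\eta^2},\qquad U_t=E_t/L_t.$$
If $I_{it}=0$, nothing seen up to the end of iteration $t$ depends on $\xi_{it}$. Thus (L) holds.

The $t$-th translation fixes $\hat g_t$. By (6),
$$-\operatorname{div}U_t=\frac{h(\theta_t)-U_t^\top DF(\theta_t)U_t}{L_t}\ge\frac{m-2}{m-1}\cdot\frac{h(\theta_t)}{L_t}.$$
Let $\overline{\mathbb E}$ also average over $t$. Cauchy–Schwarz and $\sqrt h\ge h/\sqrt\gamma$ give
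$$\overline{\mathbb E}[h(\theta_t)/L_t]\cdot\overline{\mathbb E}L_t\ge\big(\mathbb E\sqrt{h(\theta_1)}\big)^2\ge\frac\gamma{1+\nu^2}.$$

Given $\theta$, the client averages are independent, have mean $F(\theta_t)$ and have norm at most $1$. Hence $\mathbb E\|\bar g_t-F(\theta_t)\|^2\le1/N$, and $\overline{\mathbb E}L_t\le\sqrt{\mathcal E}+N^{-1/2}+\eta$. Let $S^*$ be any of the upper bounds in (7). Applying (11) and letting $\eta\to0$ yields
$$\sqrt{\mathcal E}+\frac1{\sqrt N}\ \ge\ \frac{m-2}{(1+\nu^2)\sqrt{m-1}}\left(\frac{S^*}a+\frac{\sqrt m}\nu\right)^{-1}.\tag{12}$$

To remove the term $N^{-1/2}$, consider a second distribution on datasets. In each iteration, all gradients of a client equal a fixed unit vector times a uniform sign, independently across clients and iterations. The signs of the uncontacted clients remain independent and uniform given the view of the PS. Their conditional variance shows that $\mathcal E\ge(1-p)/N\ge1/(2N)$.

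The left side of (12) is therefore at most $3\sqrt{\mathcal E}$. Taking $a=b$ and $\nu=1$, and using (7) and (10), we get
$$\sqrt{\mathcal E}\gtrsim\frac{\sqrt m}{\sqrt m+\min\{\sqrt{mK},\,K\sqrt\Lambda\}}.$$
This is the claimed lower bound. ∎

### A.4 Proof of Theorem 4.2

Take $\sigma^2=pT/(2\rho)$. Even when $P_t$ is published, an iteration has KL divergence at most $p/(2\sigma^2)=\rho/T$. By (3), the error is at most $1/K+\mathcal E_W=(1+o(1))\mathcal E_W$.

For the converse, note that the proof of (12) did not use $p\le1/2$. Fix $a$ and $\nu$, and take $\beta^2=2\log(1/p)+\sqrt{px}$. Then $\beta+2=o(\sqrt{px})$ and $e^{-\beta^2/2}=o(p)$. With $J=2p^2x$, the third bound in (7) satisfies
$$\frac{S^*}a=(1+o(1))\frac{K\sqrt{2px}}b=\frac{1+o(1)}b\sqrt{\frac m{\mathcal E_W}}.$$
The term $\sqrt m/\nu$ in (12) is negligible because $\mathcal E_W\to0$. The term $N^{-1/2}$ is negligible because $N\mathcal E_W\ge K\mathcal E_W\to\infty$. Thus
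$$\liminf\frac{\mathcal E^*}{\mathcal E_W}\ge\frac{1-a^2}{(1+\nu^2)^2}.$$
Let $a,\nu\to0$. ∎

### A.5 Proof of Theorem 4.3

**Part (b).** Take $T=\lceil16/\alpha^2\rceil$ and $K=A\alpha^2M_0$ for a large constant $A$. If the constant $C$ in the theorem is large in terms of $A$, then $p\le1/2$. Note that $K^2x=n^2\rho/T\ge mr/(17\alpha^2)$.

If the first term attains the minimum in $M_0$, then $p\ge A/r$. Hence $pT\ge\log(1/\delta)$ and $K^2px\ge Am/(17\alpha^2)$.

Otherwise, $\Gamma=K^2\alpha^2/m$ is at least $A^2/\log(1+r)$. The function $\Gamma\log(1+r/(17\Gamma))$ increases with $\Gamma$. Therefore $K^2\log(1+x)\ge A^2m/(2\alpha^2)$ once $r$ is large in terms of $A$.

In both cases, Lemma A.1 and (3) give privacy with variance at most $\alpha^2/8$. The usual descent argument [12] gives
$$\mathbb E\hat\ell(w_{t+1})\le\mathbb E\hat\ell(w_t)-\tfrac12\mathbb E\|\nabla\hat\ell(w_t)\|^2+\alpha^2/16.$$
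A random iterate thus has expected squared gradient norm at most $2/T+\alpha^2/8\le\alpha^2/4$. Markov's inequality proves $\alpha$-accuracy.

**Part (a).** We construct a chain of $T\asymp\alpha^{-2}$ stages. Passing stage $t$ will require publishing a good estimate of $F(\theta_t)$. Hiding a chain by a random rotation and a soft projection follows [2, 10]. An informal argument combining such chains with fingerprinting appears in [3].

*Step 1: the losses.* Fix smooth functions on $\mathbb R$ as follows:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\varphi(0)=0$ and $0\le\varphi'\le1$, with $\varphi'=1$ on $(-\infty,-2]\cup[2,3]$ and $\varphi'=0$ on $[-1,1]\cup[4,\infty)$.
- $\omega$ is nonnegative and nondecreasing, with $\omega'=1$ on $[-2,2]$ and $\omega'=0$ outside $[-3,3]$.

For $y\in\mathbb R^T$, define
$$f_0(y)=-\sum_{t\le T}\varphi(y_t)-\sum_{t<T}(1-\chi(y_{t+1}))\,\omega(y_t).$$
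Its partial derivatives lie in $[-C,0]$, its Hessian is tridiagonal with bounded entries, $f_0(0)=0$, and $f_0\ge-CT$.

For $t=1,\dots,T+1$, put
$$Q_t=[3,\infty)^{t-1}\times[-2,2]^{T-t+1},\qquad \chi_t(y)=\chi\big(16\operatorname{dist}(y,Q_t)^2\big).$$
The boxes are at mutual distance at least $1$. The functions $\chi_t$ therefore have disjoint supports. Their gradients are bounded and Lipschitz with universal constants.

Let $H$ be a smooth radial function with $H(0)=0$. Choose its radial derivative to equal the radius on $[0,3]$, to have slope in $[0,1]$, and to be constant on $[4,\infty)$. In every dimension, $\|\nabla H\|\le4$, $0\preceq\nabla^2H\preceq\mathbf I$, and $\nabla^2H$ is $C$-Lipschitz.

Use the variables of Section A.2 in dimension $m'=\lfloor m/2\rfloor$, with $a=b$ and $\nu=1/(3\sqrt T)$. Let $V$ have $T$ uniformly random orthonormal columns $V_t\in\mathbb R^{m-m'}$. Write a model as $(z,v)\in\mathbb R^{m-m'}\times\mathbb R^{m'}$, and put
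$$u_t=\sqrt T\,F(\theta_t),\qquad r_0=\tfrac1{80},\qquad \tau=A\sqrt T,\qquad y=y(z)=\tau V^\top\nabla H(z/\tau).$$
Before rescaling, each sample in group $(i,j)$ has the loss
$$\begin{aligned}\mathcal L_{ij}(z,v)={}&f_0(y)+\eta_3\tau^2H(z/\tau)+\eta_1H(v)\\&-\eta_1\sum_{t\le T}\chi_t(y)\Big[\sqrt T\,\langle g_{ijt},\nabla H(v)\rangle+\eta_2\,\omega(y_t)\,\chi\big(\|v-u_t\|/r_0\big)\Big].\end{aligned}$$
We call the last term in brackets the *$t$-th lock*. Here $\eta_1,\eta_2$ are small universal constants, $\eta_3=\eta_1\eta_2/4$, and $A$ is a new universal constant that is large compared with $1/\eta_3$. Every $\mathcal L_{ij}$ is differentiable and $C\sqrt T$-Lipschitz, with or without any of its locks.

Let $\bar{\mathcal L}$ be the average loss, and let $\bar u_t$ be the average of $\sqrt T g_{ijt}$ over all samples. Define the event
$$\mathcal G=\{\|u_t\|\le1\text{ and }\|\bar u_t-u_t\|\le r_0/4\text{ for all }t\}.$$
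By (6) and Gaussian concentration, $\Pr[\|u_t\|>1]\le e^{-m'/2}$. McDiarmid's inequality over the clients, given $\theta$, yields
$$\Pr\big[\|\bar u_t-u_t\|>\sqrt T(N^{-1/2}+s)\big]\le e^{-Ns^2/2}.$$
For $T\le\alpha^{-2}$, the hypotheses therefore give $\Pr[\mathcal G]\ge23/24$.

On $\mathcal G$, we have $\bar{\mathcal L}(0)-\inf\bar{\mathcal L}\le CT$, and $\nabla\bar{\mathcal L}$ is $C$-Lipschitz. For the latter claim, the terms involving $y$ have a $C$-Lipschitz gradient in $(y,v)$ of norm at most $C\sqrt T$. The map $y(z)$ is $1$-Lipschitz and has a $(C/\tau)$-Lipschitz Jacobian, so the chain rule gives the claim.

*Step 2: there are no early stationary points.* We claim that on $\mathcal G$, for a universal $c_*>0$,
$$\|\nabla\bar{\mathcal L}(z,v)\|\ge c_*\quad\text{unless }y(z)\in Q_{T+1}.\tag{13}$$
If $\|z\|>3\tau$, the term $\eta_3\tau^2H(z/\tau)$ has gradient norm at least $3\eta_3A\sqrt T$. For large $A$, this exceeds the norm of the remaining $z$-gradient by at least $1$.

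Now suppose $\|z\|\le3\tau$. Then $y=V^\top z$, and that term contributes $\eta_3y_t$ to the derivative along $V_t$. There are three cases.

1. Suppose $y$ lies in no box. Either some $y_t$ lies in $(-\infty,-2)\cup(2,3)$, or some $y_t\in[-2,2]$ is followed by $y_{t+1}\ge3$. In both situations, $y_t<3$ and $\partial_tf_0\le-1$. The derivative along $V_t$ is at most $-1+C\eta_1+3\eta_3\le-1/2$.
2. Suppose $y\in Q_t$ with $t\le T$, and $\|v-u_t\|\le r_0$. Near $y$, we have $\chi_t=1$ and all other $\chi_{t'}$ vanish. The derivative along $V_t$ is at most $-\eta_1\eta_2+2\eta_3=-\eta_1\eta_2/2$.
3. Suppose $y\in Q_t$ with $t\le T$, and $\|v-u_t\|>r_0$. The vector $\nabla H(v)-\nabla^2H(v)\bar u_t$ equals $v-\bar u_t$ if $\|v\|\le3$, and has norm at least $1$ otherwise. Its norm is thus at least $3r_0/4$. For small $\eta_2$, the lock has $v$-gradient of norm at most $r_0/4$. Hence $\|\nabla_v\bar{\mathcal L}\|\ge\eta_1r_0/2$.

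This proves (13).

Set $s_1=2\alpha/c_*$, $s_2=Cs_1$ and $\ell_{ij}(w)=s_1s_2\mathcal L_{ij}(w/s_2)$. Take $T=\lfloor c/\alpha^2\rfloor$. For large $C$ and then small $c$, all these losses are $1$-Lipschitz, and the dataset is regular on $\mathcal G$. On $\mathcal G$, every point with gradient norm at most $\alpha$ has $y_T\ge3$. We keep using the unscaled coordinates below.

*Step 3: the stages must be unlocked in order.* The run starts in stage $1$. A model $(z,v)$ published in stage $t\le T$ is a *guess* if $|y_{t'}(z)|\ge1$ for some $t'\ge t$. We stop following the run at the first guess, before any reply to it. A model that is not a guess *unlocks* stage $t$ if $\|v-u_t\|\le2r_0$. The next iteration then belongs to stage $t+1$.

Near a stage-$t$ model that is not a guess, $f_0,\chi_1,\dots,\chi_t$ do not depend on $y_t,\dots,y_T$, and $\chi_{t+1},\dots,\chi_T$ vanish. Consequently:

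> (★) The value and gradient of $\mathcal L_{ij}$ at this model involve only $V_{t'},u_{t'}$ for $t'<t$ and $g_{ijt'}$ for $t'\le t$. If the model unlocks the stage, they may also involve $V_t$ and $u_t$.

To bound the probability of a guess, fix everything except $V$. Consider an ideal run that does not stop at guesses, and in which the replies at each model are computed with the columns not listed in (★) set to zero. Extend the algorithm arbitrarily to inconsistent replies. The two runs agree up to and including the publication of the first guess.

In the ideal run, all models of stages $1,\dots,t'$ are functions of $V_1,\dots,V_{t'-1}$. Given these columns, $V_{t'}$ is a uniform unit vector in a space of dimension at least $m/4$. Since $\|\tau\nabla H\|\le4\tau$, concentration on the sphere and a union bound give
$$\Pr[\text{a guess occurs}]\le2RT\,e^{-m/(128\tau^2)}\le1/24.$$

A model with $y_T\ge3$ is a guess unless all $T$ stages have already been unlocked. By $\alpha$-accuracy and Step 2, all stages are therefore unlocked with probability at least $\frac34-\frac1{24}-\frac1{24}=\frac23$.

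*Step 4: the test vectors.* The unlocking time depends discontinuously on $\theta_t$, so we smooth it.

Run the algorithm with the same seed but with the $t$-th lock deleted. By (★), this run agrees with the real one before stage $t$. List the $v$-components $v_1,v_2,\dots$ of its models from the start of stage $t$. End the list just before the first model with $\max_{t'\ge t}|y_{t'}|\ge1$, or at the end of the run. The list is empty if stage $t$ is not reached.

This list has at most $R$ entries. It is unchanged by the $t$-th translation, because the modified dataset does not involve $u_t$. By (★), the real run follows the list up to and including its first entry within distance $2r_0$ of $u_t$, or to its end if there is no such entry.

Let $B=1$ on $[0,2r_0]$ and $B=0$ on $[4r_0,\infty)$. In between, let
$$B(s)=\frac{(R+1)^{(4r_0-s)/(2r_0)}-1}{R}.$$
Then $\log(B+1/R)$ is Lipschitz with constant $\log(R+1)/(2r_0)$. Define
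$$B_l=B(\|v_l-u_t\|),\qquad \pi_l=B_l\prod_{l'<l}(1-B_{l'}),\qquad U_t=\sum_l\pi_l\,\frac{v_l-u_t}{4r_0}.$$
We have $\|U_t\|\le1$, and $\sum_l\pi_l=1$ if stage $t$ is unlocked. Entries after the unlocking model have weight zero. Thus $U_t$ is a function of $\theta$, $V$ and the real published sequence $Y$.

Let $I_{it}$ indicate that client $i$ is contacted during stage $t$, before an unlocking model or a guess is published. By (★), condition (L) holds. Lemma A.3 applies with $p=\min\{1,M/(NT)\}$ and $K=pN\le M/T$.

We now compute the divergence along the $t$-th translation. By (6), the Jacobian of $u_t$ has trace $\sqrt T\,h(\theta_t)$ and operator norm at most $\frac32\sqrt{T/m'}$. Differentiating the products that define the weights gives, almost everywhere,
$$\begin{aligned}\sum_l\|\nabla\pi_l\|&\le2\sum_l\|\nabla B_l\|\prod_{l'<l}(1-B_{l'})\\&\le\frac{3\log(R+1)}{2r_0}\sqrt{\frac T{m'}}\ \sum_l\Big(\pi_l+\frac1R\Big)\le\frac{3\log(R+1)}{r_0}\sqrt{\frac T{m'}}.\end{aligned}$$
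Also, $\pi_l$ and $\nabla\pi_l$ vanish where $\|v_l-u_t\|>4r_0$. Hence $U_t$ is uniformly Lipschitz along the translation, and
$$-\operatorname{div}U_t\ge\frac{\sqrt T}{4r_0}\left(h(\theta_t)\,\mathbf 1\{\text{stage }t\text{ is unlocked}\}-\frac{12\log(R+1)}{\sqrt{m'}}\right).$$

By (6), Step 3 and $\nu\le1/3$, the first term in parentheses has mean at least $\gamma(0.94-\frac13)\ge\sqrt{m'}/2$. The second is at most $\sqrt{m'}/4$ by the assumption on $m$. Since $r_0=1/80$, inequality (11) gives
$$5\sqrt{m'T}\le\sqrt2\,S+3\sqrt{m'T}.$$
Thus $S\ge\sqrt{m'T}$.

*Step 5: counting contacts.* The first bound in (7), in dimension $m'$, gives $K\ge T$. Hence $M\gtrsim\alpha^{-4}$.

Since $\alpha$ is small, $T$ is large enough to absorb the additive terms in (10). We obtain
$$K^2x\gtrsim m/\alpha^2,\qquad K^2\log(1+x)+pK^2x\gtrsim m/\alpha^2.$$
Because $K^2x=n^2\rho/T\asymp mr/\alpha^2$, the first inequality says that $r\gtrsim1$.

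If $pK^2x$ dominates in the second inequality, then $p\gtrsim1/r$. This gives $M\gtrsim N/(\alpha^2r)$.

Otherwise, put $\Gamma=K^2\alpha^2/m$, so that $x\asymp r/\Gamma$. Then
$$1\lesssim\Gamma\log(1+r/\Gamma)\le\Gamma\log(1+r)+\sqrt\Gamma.$$
Together with $r\gtrsim1$, this implies $\Gamma\gtrsim1/\log(1+r)$. Hence $M\ge KT\gtrsim\sqrt m/(\alpha^3\sqrt{\log(1+r)})$.

In both cases, $M\gtrsim M_0$. ∎
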